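# On the Stealth Theorems of Hassan and Sandberg: A Short Proof by Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor attacks proportional to $t^a$ are considered for linear time-varying loops with $q\ge1$ integrators. The controller kernel is assumed to be non-negative and dominated by the kernel of the controller–plant cascade. Hassan and Sandberg proved, under three further conditions on the controller, that such an attack can be made i) $\epsilon$-stealthy if $a\le q$ and the Volterra equation of the loop is stable, and ii) untraceable if $a<q$ and that equation is asymptotically stable. Both theorems are derived here from one elementary inequality, with no stability criterion and no interchange of limits. The three further conditions are also shown to be unnecessary.

*Keywords:* Cyber security, linear time-varying systems, Volterra integral equations.

## 1. Introduction

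A feedback loop with integral action can absorb a growing error in its measurements while its control signal stays small. This is useful when the error is a disturbance. It is a weakness when the error is a false data injection attack (FDIA), since a detector that watches the control signal may then raise no alarm.

Stealth has been formalized in several ways. Pasqualetti et al. (2013) ask that the attacked output be indistinguishable from an attack-free one, while Teixeira et al. (2015) work with a detector residual. For multi-agent systems, Moghadam and Modares (2017) study attacks that share a mode with the agent dynamics. The work closest to this note is Hassan and Sandberg (2025), abbreviated HS below. They call an attack *$\epsilon$-stealthy* if it moves the controller output by at most $\epsilon$, and *untraceable* if this deviation also tends to zero. For a class of linear time-varying (LTV) loops, their Theorems 1 and 2 relate these properties to the degree of the attack and the number of integrators.

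HS write the controller output as the solution of a linear Volterra integral equation (LVIE). The difficulty is to show that the input which the attack supplies to this LVIE is bounded, or tends to zero. For boundedness, HS invoke a stability criterion of Tsalyuk (1979) and then estimate the integral piece by piece. For decay, they combine a second criterion of Tsalyuk, a binomial expansion, a uniform convergence lemma, and a theorem on interchanging two limits. We know of no other proof.

We keep their LVIE, but apply the definition of stability to one auxiliary input, $\max\{1,t\}^{a-q}$. Integrated $q$ times, this input is at least $t^a/q!$ for $t\ge1$, so the response to it controls the contribution of the attack. For a non-negative controller kernel dominated by the controller–plant kernel, this gives the following:

1. **($\epsilon$-stealth and untraceable stealth):** One inequality (Lemma 2) yields both theorems of HS: $\epsilon$-stealth for $a\le q$ when the LVIE is stable, and untraceable stealth for $a<q$ when it is asymptotically stable. The only fact quoted from the theory of LVIEs is existence and uniqueness of solutions.
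2. **(fewer assumptions):** The proof does not use Assumption 2-(c) of HS. A separate short argument shows that their Assumptions 1-(b) and 2-(b) follow from the remaining ones.

Section 2 collects the facts needed about LVIEs, and Section 3 describes the loop and the problem. Section 4 contains the complete proof of the two theorems. An example follows in Section 5, and Section 6 concludes. The appendices justify two side statements and are not used in the proof.

*Notations:* We write $\|x\|:=\sup_{t\ge0}|x(t)|$ and $\mathcal D:=\{(t,\tau):0\le\tau\le t\}$. Inequalities between functions hold pointwise, $x\to0$ refers to $t\to\infty$, and $t^0\equiv1$. All signals are continuous on $[0,\infty)$, so a signal that tends to zero is bounded.

## 2. Preliminaries on Volterra Equations

Let $G:\mathcal D\to\mathbb R$ be continuous. For every continuous input $\phi$, the LVIE

$$
x(t)=\int_0^tG(t,\tau)\,x(\tau)\,\mathrm d\tau+\phi(t),\qquad t\ge0, \tag{1}
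$$

has exactly one continuous solution $x$ (Brunner, 2017, Theorem 1.2.3). The solution therefore depends linearly on $\phi$. We use the same stability notions as HS.

**Definition 1.** The LVIE (1) is *stable* if for each $\epsilon>0$ there is $\delta>0$ such that $\|\phi\|<\delta$ implies $\|x\|<\epsilon$.

**Definition 2.** The LVIE (1) is *asymptotically stable* if it is stable and there is $\delta_1>0$ such that $\|\phi\|<\delta_1$ and $\phi\to0$ together imply $x\to0$.

The next two facts are classical; see Gripenberg et al. (1990) for the general theory.

**Lemma 1.** *Let $x$ solve (1) with input $\phi$.*

a) *If (1) is stable and $\phi$ is bounded, then $x$ is bounded. If (1) is asymptotically stable and $\phi\to0$, then $x\to0$.*

b) *If $G\ge0$ and $\phi(t)>0$ for all $t$, then $x\ge\phi$.*

*Proof.* a) The input $\lambda\phi$ has solution $\lambda x$. Apply Definition 1 or 2 with $\lambda>0$ small enough.

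b) We have $x(0)=\phi(0)>0$. At a first zero $t_0$ of $x$, (1) would give $x(t_0)\ge\phi(t_0)>0$. Hence $x>0$ everywhere, and the integral in (1) is non-negative. $\square$

## 3. System Model and Problem Formulation

### 3.1 Setup

The loop is single-input–single-output. It consists of a controller, a chain of $q\ge1$ integrators, and a plant, all initially at rest:

$$
\begin{aligned}
&\dot x_{\mathrm c}=A_{\mathrm c}(t)x_{\mathrm c}+B_{\mathrm c}(t)(y_{\mathrm p}+y_{\mathrm a}), && u_{\mathrm q}=C_{\mathrm c}(t)x_{\mathrm c},\\
&\mathrm d^qu_{\mathrm p}/\mathrm dt^q=u_{\mathrm q},\\
&\dot x_{\mathrm p}=A_{\mathrm p}(t)x_{\mathrm p}+B_{\mathrm p}(t)u_{\mathrm p}, && y_{\mathrm p}=C_{\mathrm p}(t)x_{\mathrm p}+D_{\mathrm p}(t)u_{\mathrm p}.
\end{aligned}
$$

The states are finite-dimensional and the coefficients are continuous. The signal $y_{\mathrm a}$ is the attack, and the other signals are deviations from a nominal trajectory.

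The state-space model in HS has $D_{\mathrm p}\equiv0$, whereas their examples use the unity-gain plant $D_{\mathrm p}\equiv1$, $C_{\mathrm p}\equiv0$. We include $D_{\mathrm p}$ to cover both.

For $\mathrm i\in\{\mathrm c,\mathrm p\}$, let $\Phi_{\mathrm i}$ be the state-transition matrix of $A_{\mathrm i}$, which is jointly continuous (Rugh, 1996). Define the continuous kernels

$$
g_{\mathrm i}(t,\tau):=C_{\mathrm i}(t)\Phi_{\mathrm i}(t,\tau)B_{\mathrm i}(\tau),\qquad g_{\mathrm q}(t):=\frac{t^{q-1}}{(q-1)!}.
$$

The loop then reads

$$
\begin{aligned}
u_{\mathrm q}(t)&=\int_0^tg_{\mathrm c}(t,\tau)\bigl(y_{\mathrm p}(\tau)+y_{\mathrm a}(\tau)\bigr)\,\mathrm d\tau,\\
y_{\mathrm p}(t)&=D_{\mathrm p}(t)u_{\mathrm p}(t)+\int_0^tg_{\mathrm p}(t,\tau)\,u_{\mathrm p}(\tau)\,\mathrm d\tau,\\
u_{\mathrm p}(t)&=\int_0^tg_{\mathrm q}(t-\tau)\,u_{\mathrm q}(\tau)\,\mathrm d\tau.
\end{aligned}\tag{2}
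$$

### 3.2 Problem Statement

The detector monitors $u_{\mathrm q}$. The attacker chooses an integer degree $a\ge0$ and a weight $h\in\mathbb R$, and injects

$$
y_{\mathrm a}(t)=\frac h{a!}\,t^a. \tag{3}
$$

**Definition 3** (HS)**.** The FDIA is *$\epsilon$-stealthy* if $\|u_{\mathrm q}\|\le\epsilon$. It is *untraceably stealthy* if it is $\epsilon$-stealthy for some $\epsilon>0$ and $u_{\mathrm q}\to0$.

> **Problem 1.** For which degrees $a$ does some weight $h\ne0$ make (3) stealthy in each of these senses?

## 4. Stealth of Polynomial Attacks by Comparison

We first recall the LVIE that HS derive for $u_{\mathrm q}$, and then bound its input.

### 4.1 The LVIE for $u_{\mathrm q}$

The kernel of the controller–plant cascade is

$$
G_{\mathrm{c,p}}(t,\tau):=g_{\mathrm c}(t,\tau)D_{\mathrm p}(\tau)+\int_\tau^tg_{\mathrm c}(t,\sigma)\,g_{\mathrm p}(\sigma,\tau)\,\mathrm d\sigma. \tag{4}
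$$

Eliminating $y_{\mathrm p}$ and $u_{\mathrm p}$ from (2) and using Fubini's theorem gives

$$
u_{\mathrm q}=\mathcal Gu_{\mathrm q}+\frac h{a!}\,m_a,\qquad m_a(t):=\int_0^tg_{\mathrm c}(t,\tau)\,\tau^a\,\mathrm d\tau, \tag{5}
$$

where

$$
(\mathcal Gx)(t):=\int_0^tG_{\mathrm{c,p}}(t,\tau)\int_0^\tau g_{\mathrm q}(\tau-\sigma)\,x(\sigma)\,\mathrm d\sigma\,\mathrm d\tau. \tag{6}
$$

By Fubini's theorem again, (5) has the form (1) with the continuous kernel

$$
G_{\mathrm{c,p,q}}(t,\sigma):=\int_\sigma^tG_{\mathrm{c,p}}(t,\tau)\,g_{\mathrm q}(\tau-\sigma)\,\mathrm d\tau .
$$

Stability of (5) means stability of (1) with this kernel.

### 4.2 Stealth from a Single Inequality

Let $\beta(t):=\int_0^{\min\{1,t\}}g_{\mathrm c}(t,\tau)\,\mathrm d\tau$. The assumptions are labeled as in HS.

**Assumption 1.**

a) The LVIE (5) is stable.

b) The function $\beta$ is bounded.

c) $G_{\mathrm{c,p}}\ge g_{\mathrm c}\ge0$ on $\mathcal D$.

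*Remark 1.* HS state (b) for $\int_0^1g_{\mathrm c}(t,\tau)\,\mathrm d\tau$. This integral equals $\beta(t)$ for $t\ge1$, and $\beta$ is continuous on $[0,1]$, so their condition implies ours. If $D_{\mathrm p}\equiv0$, then (c) forces $g_{\mathrm c}\equiv0$ (Appendix B). The substance of the theorems thus lies in plants with feedthrough, as in the examples of HS. The proof below holds for every $D_{\mathrm p}$.

The following estimate carries both theorems.

**Lemma 2.** *Let Assumption 1-(c) hold and let $0\le a\le q$. Put $f_a(t):=\max\{1,t\}^{a-q}$, and let $w_a$ solve $w_a=\mathcal Gw_a+f_a$. Then*

$$
0\le m_a\le\beta+q!\,w_a. \tag{7}
$$

*Proof.* Since $G_{\mathrm{c,p,q}}\ge0$ and $f_a>0$, Lemma 1-(b) gives $w_a\ge f_a$. As $f_a$ is non-increasing, $w_a(\sigma)\ge f_a(\tau)$ whenever $\sigma\le\tau$. Insert this in (6), and use $\int_0^\tau g_{\mathrm q}(\tau-\sigma)\,\mathrm d\sigma=\tau^q/q!$ and $G_{\mathrm{c,p}}\ge g_{\mathrm c}\ge0$:

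$$
q!\,w_a(t)\ \ge\ q!\,(\mathcal Gw_a)(t)\ \ge\ \int_0^tg_{\mathrm c}(t,\tau)\,f_a(\tau)\,\tau^q\,\mathrm d\tau. \tag{8}
$$

Now $\tau^a\le1$ for $\tau\le1$, and $\tau^a=f_a(\tau)\tau^q$ for $\tau\ge1$. Integrating against $g_{\mathrm c}(t,\cdot)\ge0$ and applying (8) gives (7). $\square$

**Theorem 1** (HS, Theorem 1)**.** *Let Assumption 1 hold and let $a\le q$. For every $\epsilon>0$, the FDIA (3) is $\epsilon$-stealthy for all $h\ne0$ with $|h|$ sufficiently small.*

*Proof.* The input $f_a$ is bounded, so $w_a$ is bounded by Lemma 1-(a). By (7), $m_a$ is bounded. Take $\delta$ from Definition 1. Every $h$ with $|h|\,\|m_a\|<a!\,\delta$ then gives $\|u_{\mathrm q}\|<\epsilon$ in (5). $\square$

For untraceable stealth, the same argument is run with "tends to zero" in place of "bounded".

**Assumption 2.**

a) The LVIE (5) is asymptotically stable.

b) $\beta\to0$.

**Theorem 2** (HS, Theorem 2)**.** *Let Assumptions 1 and 2 hold and let $a<q$. Then the FDIA (3) is untraceably stealthy for every $h\in\mathbb R$.*

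*Proof.* Since $a<q$, we have $f_a\to0$, so $w_a\to0$ by Lemma 1-(a). By (7), $m_a\to0$. Lemma 1-(a), applied to (5), gives $u_{\mathrm q}\to0$. In particular, $u_{\mathrm q}$ is bounded. $\square$

For small $|h|$, Theorem 1 shows that this attack also stays within any prescribed $\epsilon$.

*Remark 2.* The reduction to $m_a$ and the split at $\tau=1$ come from HS. So does the bound $q!\,\mathcal G1\ge m_q$, which is the computation behind (8) when $a=q$. The new step is to use the decaying input $f_a$ and bound $m_a$ by the response to it. This replaces both criteria of Tsalyuk and the double-limit argument in Appendix B of HS. That argument needs their Assumption 2-(c), namely $\lim_{T\to0^+}\sup_{t\ge0}\int_0^Tg_{\mathrm c}(t,\tau)\,\mathrm d\tau=0$, which is not imposed here.

Both theorems are now proved. As a by-product, (8) shows that the conditions on $\beta$ can be dropped as well, because the controller has finitely many states.

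**Proposition 1.** *Let Assumption 1-(c) hold. Then Assumption 1-(a) implies Assumption 1-(b), and Assumption 2-(a) implies Assumption 2-(b).*

The proof is given in Appendix A.

## 5. Analytical Example

We revisit Example 1 of HS, to check that the assumptions can be met with $g_{\mathrm c}\not\equiv0$ and that neither degree bound can be improved. Take $q=2$, the unity-gain plant, and

$$
g_{\mathrm c}(t,\tau)=e^{-(t^3-\tau^3)/3}.
$$

Then $G_{\mathrm{c,p}}=g_{\mathrm c}\ge0$. L'Hôpital's rule gives $m_a(t)/t^{a-2}\to1$ for every $a\ge0$. In particular, $0\le\beta\le m_0\to0$.

We have $(\mathcal G1)(t)=\tfrac12(1-e^{-t^3/3})\le\tfrac12$. Taking maxima over bounded intervals in $x=\mathcal Gx+\phi$ gives $\|x\|\le2\|\phi\|$, so the LVIE is stable.

Next, $G_{\mathrm{c,p,q}}(t,\sigma)\le m_1(t)$. Hence, for bounded $x$ and $t\ge T$,

$$
|(\mathcal Gx)(t)|\le T\,m_1(t)\,\|x\|+\tfrac12\sup_{s\ge T}|x(s)|.
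$$

Since $m_1\to0$ and $T$ is arbitrary,

$$
\limsup_{t\to\infty}|(\mathcal Gx)(t)|\le\tfrac12\limsup_{t\to\infty}|x(t)|. \tag{9}
$$

If $x=\mathcal Gx+\phi$ and $\phi\to0$, then $x$ is bounded and (9) forces $x\to0$. Assumptions 1 and 2 therefore hold.

Finally, let $h\ne0$ and write (5) as $(h/a!)\,m_a=u_{\mathrm q}-\mathcal Gu_{\mathrm q}$.

- For $a=2$, the attack is not untraceable. By (9), $u_{\mathrm q}\to0$ would give $m_2\to0$, whereas $m_2\to1$.
- For $a\ge3$, the attack is not $\epsilon$-stealthy for any $\epsilon$. A bounded $u_{\mathrm q}$ would make $m_a$ bounded, whereas $m_a\to\infty$.

## 6. Conclusion

Under the kernel condition $G_{\mathrm{c,p}}\ge g_{\mathrm c}\ge0$, the two stealth theorems of Hassan and Sandberg follow from inequality (7). For $a\le q$, stability of the loop's LVIE makes its right-hand side bounded. For $a<q$, asymptotic stability makes it tend to zero. The argument relies on the kernel condition, and it does not settle the extension to non-positive kernels that HS propose.

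## Appendix A. Proof of Proposition 1

For $0\le\tau\le1\le t$,

$$
g_{\mathrm c}(t,\tau)=C_{\mathrm c}(t)\Phi_{\mathrm c}(t,1)\cdot\Phi_{\mathrm c}(1,\tau)B_{\mathrm c}(\tau).
$$

Thus, for every $t\ge1$, the restriction of $g_{\mathrm c}(t,\cdot)$ to $[0,1]$ lies in one finite-dimensional space of continuous functions, spanned by the entries of $\Phi_{\mathrm c}(1,\cdot)B_{\mathrm c}(\cdot)$. On this space, the norms $\int_0^1|v(\tau)|\,\mathrm d\tau$ and $\int_0^1|v(\tau)|\,\tau^q\,\mathrm d\tau$ are equivalent. Since $g_{\mathrm c}\ge0$, there is a constant $\kappa>0$ such that

$$
0\le\beta(t)\le\kappa\int_0^1g_{\mathrm c}(t,\tau)\,\tau^q\,\mathrm d\tau\le\kappa\,q!\,w_0(t),\qquad t\ge1 .
$$

The last step is (8) with $a=0$, as $f_0=1$ on $[0,1]$.

Because $q\ge1$, we have $f_0\to0$. By Lemma 1-(a), $w_0$ is bounded under Assumption 1-(a) and tends to zero under Assumption 2-(a). The same then holds for $\beta$, which is continuous on $[0,1]$. $\square$

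## Appendix B. Proof of the Claim in Remark 1

Let $D_{\mathrm p}\equiv0$ and let Assumption 1-(c) hold. Fix $t>0$, and let $L$ bound $|g_{\mathrm p}(\sigma,\tau)|$ for $0\le\tau\le\sigma\le t$. Put $H(\tau):=\int_\tau^tg_{\mathrm c}(t,\sigma)\,\mathrm d\sigma\ge0$. By (4),

$$
-H'(\tau)=g_{\mathrm c}(t,\tau)\le G_{\mathrm{c,p}}(t,\tau)\le L\,H(\tau).
$$

Hence $e^{L\tau}H(\tau)$ is non-negative and non-decreasing on $[0,t]$, and it vanishes at $\tau=t$. It follows that $H\equiv0$, so $g_{\mathrm c}(t,\cdot)\equiv0$ on $[0,t]$. By continuity, $g_{\mathrm c}\equiv0$ on all of $\mathcal D$. $\square$
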